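# Limits of Step Size and Momentum in Iterative Parameter Mixing for the Structured Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative parameter mixing trains a structured perceptron on $S$ shards and averages the models after every epoch. On separable data of radius $R$ and margin $\gamma$, it makes at most $R^2/\gamma^2$ weighted mistakes, however large the shards are. We determine how far this guarantee extends to larger server steps and to momentum. Consider any fixed rule that applies the mixed update from $j$ epochs ago with coefficient $c_j\ge0$, where $c_0>0$ and $\Lambda=\sum_j(2j+1)c_j$ is finite. Under uniform mixing, with worst-case shards of at most $m$ instances read in a fixed order, training takes $\Theta(SR^2/\gamma^2)$ epochs if $\Lambda\le1$ and $\Theta(SmR^2/\gamma^2)$ epochs if $\Lambda>1$. Here $m$ and $R/\gamma$ are large, and constants depend on the rule. Plain averaging lies exactly on the boundary. Without momentum we also locate the transition at small positive margins. A bound of order $R^2/\gamma^2$, valid for all mixing coefficients, survives up to step size $1+(\kappa+o(1))\gamma/R$, where the constant $\kappa\approx2.7601$ is sharp.

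## 1 Introduction

A central attraction of the structured perceptron (Collins, 2002) is that its mistake bound does not depend on the size of the training set. McDonald et al. (2010) carried this property over to computing clusters. In their *iterative parameter mixing*, each of $S$ machines runs one epoch on its shard, and a server broadcasts a convex combination of the results. Write $\rho=R^2/\gamma^2$. Their analysis gives at most $\rho$ epochs when shards are weighted by their error counts, and at most $S\rho$ epochs when they are weighted uniformly.

Averaging looks wasteful, since a correction found on one shard is divided by $S$. The natural remedies are to add the updates, to enlarge the server's step, or to give the server momentum. Such changes are common elsewhere in distributed learning (Ma et al., 2015; Chen and Huo, 2016; Douillard et al., 2023). They may seem especially harmless for the perceptron, whose serial predictions are unaffected by a constant learning rate.

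This paper determines their worst-case effect. We study fixed server rules with non-negative coefficients, on separable shards that are read in a fixed order. We show that: 1) the epoch bounds $\rho$ and $S\rho$ are both tight up to a constant, 2) a single number $\Lambda$ decides whether a rule has a mistake bound independent of the data size at every margin, 3) when it does not, the worst-case number of epochs grows by a factor of order the shard size, and 4) for small $\gamma/R$ and no momentum, the mixing weights can sum to about $1+2.76\,\gamma/R$. The last constant is sharp when the mixing coefficients are arbitrary, and within 14% of sharp for uniform mixing.

## 2 Related Work

Zhao and Huang (2013) noted that parallel online learners often achieve small speedups, and proposed minibatches instead. The closest extension of the bound of McDonald et al. (2010) is due to Jain et al. (2026), who allow stale models and noisy links. Their server still takes convex combinations, so the effect studied here does not arise.

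On the side of lower bounds, Balcan et al. (2012) show that passing a perceptron between two players can take $\Omega(\rho)$ rounds. Kornowski and Shamir (2024) prove margin-dependent oracle lower bounds, and Arjevani and Shamir (2015) prove round lower bounds for distributed convex optimization. These bounds do not grow with the amount of data. Ours do, but they concern a particular family of algorithms. Methods that replace the perceptron update can be faster (Soheili and Peña, 2012).

Server extrapolation has been analyzed for proximal updates (Li et al., 2024) and for local SGD on smooth convex losses (Khaled et al., 2025). The sufficient step-size condition of Khaled et al. contains a factor of the same form as the one in our Theorem 2. For Nesterov momentum, $\Lambda<1$ is the sufficient condition of Maulén et al. (2023) for quasi-nonexpansive maps. Theorem 2 should thus be read as a perceptron version of known stability arguments. The main contributions are its matching converse, Theorem 4, and the threshold in Theorem 5.

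Several tools are borrowed. The auxiliary sequence in Theorem 2 is standard for momentum (Ghadimi et al., 2015). Turning a vector with many nearby projections is classical (see Kopecká and Paszkiewicz, 2015), and the phase gained around a closed loop is that of Pancharatnam (1956). The frequency condition in Lemma 1 is the one in the circle criterion (Zames, 1966). Lemma 2 is a quantitative form of instability by linearization.

## 3 Structured Perceptron and Parameter Mixing

We identify a training instance with its list of *update vectors*. There is one for each wrong output, equal to the features of the correct output minus those of the wrong one. Every finite list of vectors arises in this way, and lists of length one give binary classification.

The *slack* of an update vector $x$ under weights $w$ is $w\cdot x$, and the correct output has slack zero. The perceptron predicts an output of least slack. If that output is wrong, its vector is added to $w$. Ties are broken by a fixed ranking of the outputs of each instance. Our upper bounds hold for every ranking, and our constructions specify one.

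The data has radius $R$ and margin $\gamma$ if there is a unit vector $u$ such that $\|x\|\le R$ and $u\cdot x\ge\gamma$ for all update vectors. Let $\mathcal D(S,m,\rho)$ be the collection of training sets with $R^2/\gamma^2\le\rho$, divided into $S$ ordered shards of at most $m$ instances each.

```
ServerMix(shards, c_0, c_1, ...)
1. w_0 = 0
2. for n = 1, 2, ...
3.    each shard i runs one perceptron epoch from w_{n-1},
      making k_{i,n} mistakes whose updates sum to Δ_{i,n}
4.    if no shard made a mistake, return w_{n-1}
5.    Δ_n = Σ_i μ_{i,n} Δ_{i,n}
6.    w_n = w_{n-1} + c_0 Δ_n + c_1 Δ_{n-1} + ... + c_{n-1} Δ_1
```

Figure 1: Parameter mixing with a server rule. The coefficients satisfy $\mu_{i,n}\ge0$ and $\sum_i\mu_{i,n}=1$.

Figure 1 gives the algorithm. *Plain averaging* is the case $c_0=1$ with all other $c_j=0$. *Uniform mixing* sets $\mu_{i,n}=1/S$, and *error mixing* makes $\mu_{i,n}$ proportional to $k_{i,n}$. Let $N$ be the number of epochs before the first epoch without a mistake, and put

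$$\bar k_n=\sum_i\mu_{i,n}k_{i,n},\qquad K=\sum_{n\le N}\bar k_n .$$

Then $N\le K$ for error mixing and $N\le SK$ for uniform mixing.

**Theorem 1** (McDonald et al., 2010, Theorem 3)**.** *Plain averaging has $K\le R^2/\gamma^2$ for all mixing coefficients.*

We reuse the two inequalities behind this result, which go back to Novikoff (1962). Each mistake raises $u\cdot w$ by at least $\gamma$ and $\|w\|^2$ by at most $R^2$. Summing within each shard and applying Jensen's inequality across shards gives, for any server,

$$u\cdot\Delta_n\ge\gamma\bar k_n,\tag{A1}$$

$$2w_{n-1}\cdot\Delta_n+\|\Delta_n\|^2\le R^2\bar k_n.\tag{A2}$$

## 4 Parameter Mixing with a Server Rule

A *rule* is a sequence $c_j\ge0$ with $c_0>0$ for which

$$G=\sum_{j\ge0}c_j\qquad\text{and}\qquad\Lambda=\sum_{j\ge0}(2j+1)c_j$$

are finite. The *gain* $G$ is the total weight that an update eventually receives. With $h_l=c_0+\dots+c_l$, line 6 becomes

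$$w_n=\sum_{j\le n}h_{n-j}\Delta_j,\qquad c_0\le h_l\le G.\tag{A3}$$

### 4.1 Bounds for Every Rule

**Theorem 2.** *For every rule, every training set in $\mathcal D(S,m,\rho)$ and all mixing coefficients,*

$$K\le\bigl(1+m\max\{\Lambda-1,0\}\bigr)\,\rho/G.$$

*Proof.* Let $v_n=G\sum_{j\le n}\Delta_j$. By A3,

$$\frac{\|v_n\|^2-\|v_{n-1}\|^2}{G}=2w_{n-1}\cdot\Delta_n+G\|\Delta_n\|^2+2\sum_{j<n}(G-h_{n-1-j})\,\Delta_j\cdot\Delta_n .$$

Sum over $n\le T$ and write $K_T=\sum_{n\le T}\bar k_n$. Using A2, the inequality $2\Delta_j\cdot\Delta_n\le\|\Delta_j\|^2+\|\Delta_n\|^2$, and the identity $\sum_l(G-h_l)=\sum_jjc_j$, we get

$$\|v_T\|^2/G\le R^2K_T+(\Lambda-1)\sum_{n\le T}\|\Delta_n\|^2 .$$

Now $\|\Delta_n\|^2\le R^2\bar k_n^2\le mR^2\bar k_n$, while A1 gives $\|v_T\|\ge G\gamma K_T$. The bound follows for every $T$. □

For $\Lambda\le1$, a two-dimensional example shows that the resulting epoch bounds are tight.

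**Theorem 3.** *For $S\ge1$ and $\rho\ge10$ there is a training set in $\mathcal D(S,2,\rho)$ on which every rule has $N\ge(\rho-6)/(4G)$ for all mixing coefficients, and $N\ge S(\rho-6)/(4G)$ for uniform mixing.*

*Proof.* Let $\delta=2/\sqrt{\rho-6}\le1$. Shard 1 holds the binary instances $(0,1)$ and $(\delta,-1)$, in that order, and ties on them are mistakes. Each other shard holds $(1,0)$, with ties resolved correctly. Taking $u$ proportional to $(2,\delta)$ gives $R^2/\gamma^2=4/\delta^2+5+\delta^2\le\rho$.

Suppose that $w_{n-1}=(a,0)$ with $0\le a\le1/\delta$. Shard 1 then errs on both instances and returns the update $(\delta,0)$, and no other shard errs. Training therefore continues at least until $a>1/\delta$. By A3 this requires $G\delta\sum_{n\le N}\mu_{1,n}>1/\delta$, which gives both claims. □

### 4.2 Rules with $\Lambda>1$

We now show that the factor $m$ in Theorem 2 is necessary whenever it appears.

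**Theorem 4.** *For every rule with $\Lambda>1$ there is a constant $C$ with the following property. For all $S\ge1$ and $m,\rho\ge C$, some training set in $\mathcal D(S,m,\rho)$, with at most $\rho$ outputs per instance, has*

$$K\ge m\rho/C\qquad\text{and}\qquad N\ge m\rho/C$$

*for all mixing coefficients, and $N\ge Sm\rho/C$ for uniform mixing.*

The idea is to make one epoch imitate a rotation, which the server amplifies until a constant fraction of the shard is misclassified. We trigger order $\rho$ such bursts in succession on the same instances. One further instance converts their mistakes into epochs. In this subsection, $C$ denotes constants that depend only on the rule and may change from line to line.

For $|\zeta|<1$ define

$$H(\zeta)=\sum_{l\ge0}h_l\zeta^{l+1}=\frac{\sum_jc_j\zeta^{j+1}}{1-\zeta}.$$

**Lemma 1.** *If $\Lambda>1$, there are unit vectors $v_1,\dots,v_L\in\mathbb R^4$ and a complex number $\zeta_0$ with $0<|\zeta_0|<1$ such that $F(\zeta_0)$ is singular, where*

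$$P=(I-v_Lv_L^\top)\cdots(I-v_1v_1^\top),\qquad F(\zeta)=I-H(\zeta)(P-I).$$

*Proof.* The function $H$ extends continuously to the closed unit disc without the point 1. By dominated convergence,

$$\operatorname{Re}H(e^{it})=-\sum_jc_j\frac{\sin((2j+1)t/2)}{2\sin(t/2)}\longrightarrow-\frac\Lambda2\qquad(t\to0).$$

So $\operatorname{Re}H(\zeta_0)<-1/2$ for some $\zeta_0\ne0$ in the open disc. Equivalently, $\omega=1+1/H(\zeta_0)$ has $|\omega|<1$. It suffices to make $\omega$ an eigenvalue of $P$.

Identify $\mathbb R^4$ with $\mathbb C^2$. For $p\ge3$ and $s\in[0,1]$, let $\psi_k=(\sqrt{1-s},\sqrt s\,e^{2\pi ik/p})$. Projecting successively onto the complex lines through $\psi_1,\dots,\psi_p=\psi_0$ multiplies $\psi_0$ by

$$(1-s+se^{-2\pi i/p})^p .$$

As $s$ runs from 0 to 1, the argument of this number runs continuously from 0 to $-2\pi$. Its modulus is at least $\cos^p(\pi/p)$, which tends to 1. We can thus match the argument of $\omega$ with a modulus of at least $|\omega|$.

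Projecting onto one more complex line and back to $\psi_0$ supplies any further factor in $[0,1]$. The product can therefore be made to act on $\mathbb C\psi_0$ as multiplication by $\omega$. Finally, each projection onto a complex line is a product of two real hyperplane projections. □

The next lemma says that this unstable mode survives small errors.

**Lemma 2.** *For this rule and this $P$, there are a unit vector $g\in\mathbb R^4$ and constants $\epsilon_0,b>0$ and $r\in(0,1)$ with the following property. Let $\sigma>0$, let $d_1,\dots,d_T\in\mathbb R^4$ with $d_1=\sigma g$, and put*

$$z_n=\sum_{j\le n}h_{n-j}d_j,\qquad A_n=\sum_{j\le n}\|d_j\|,\qquad B_n=\sigma n^2+\sum_{j<n}(n-j)\|d_j\| .$$

*If $\|d_n-(P-I)z_{n-1}\|\le\epsilon_0B_n$ for $2\le n\le T$, then $A_T\ge b\sigma r^{-T}$.*

*Proof.* By scaling, take $\sigma=1$. Choose $\phi\ne0$ with $\phi^*F(\zeta_0)=0$, and a real unit vector $g$ with $\phi^*g\ne0$. Since $\det F$ is analytic and equals 1 at the origin, it has no zero on some circle $|\zeta|=r$ with $|\zeta_0|<r<1$.

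Set $d_n=0$ for $n>T$, and define $z_n$ for all $n$ by the same formula. Let $\xi_1=0$ and $\xi_n=d_n-(P-I)z_{n-1}$ for $n\ge2$. Then, for $|\zeta|<1$,

$$F(\zeta)\sum_nd_n\zeta^n=g\zeta+\sum_n\xi_n\zeta^n .$$

Write $\|\xi\|_r^2=\sum_nr^{2n}\|\xi_n\|^2$, and similarly for $d$. Parseval's identity on $|\zeta|=r$ gives $\|d\|_r\le C(1+\|\xi\|_r)$. Applying $\phi^*$ at $\zeta_0$ and using Cauchy–Schwarz gives $1\le C\|\xi\|_r$. Together these yield

$$1+\|d\|_r\le C\|\xi\|_r .$$

By the hypothesis and Young's convolution inequality, the terms of $\xi$ with $n\le T$ have norm at most $C\epsilon_0(1+\|d\|_r)$. For small $\epsilon_0$ this is at most $\|\xi\|_r/2$. For $n>T$ we have $\|\xi_n\|\le2GA_T$. Hence $1/C\le\|\xi\|_r\le CA_Tr^T$. □

*Proof of Theorem 4.* We will choose constants $0<\tau\le\sigma^3$ and $\sigma\le1/3$ that depend only on the rule. Put

$$J=\lfloor\rho\tau^2/16\rfloor,\qquad q=\lfloor(m-2)/L\rfloor .$$

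**The data.** The feature space is an orthogonal sum of $J$ *cells*. A cell consists of a copy of $\mathbb R^4$ and four further orthonormal vectors $e_1,\dots,e_4$. Each cell has these update vectors:

| Name | Vector |
|---|---|
| turns of index $l=1,\dots,L$ | $\sigma^2(\pm v_l+\sigma e_1)$ |
| seed | $\sigma(g+e_1)+e_2$ |
| hold | $\tau(2e_3-e_1)$ |
| toll | $\tau(4e_4-2e_1-e_3)$ |

Note that the hold and the toll are orthogonal. Every shard contains, in order:

1. Blocks $1,\dots,L$. Block $l$ consists of $q$ identical instances, each listing the turns of index $l$ from all cells. The correct output wins ties.
2. One *scheduler* instance, listing all seeds and holds. Seeds rank above the correct output, and holds rank below it.

Shard 1 ends with one more instance, which lists all tolls. The correct output wins its ties.

All update vectors have norm at most 2. Let $u$ be the sum of $e_1+e_2+e_3+e_4$ over all cells, divided by $2\sqrt J$. It has margin at least $\tau/(2\sqrt J)$, so the data lies in $\mathcal D(S,m,\rho)$. Each instance has at most $2J+1\le\rho$ outputs.

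The shards agree on all updates except tolls. Thus $\Delta_n$ is the sum of these common updates and $\mu_{1,n}$ times the toll update, if there is one.

Call a cell *idle* until its seed is first used. By the tie rules, the weights of an idle cell stay zero, and the scheduler errs as long as some cell is idle. Since $K$ is finite by Theorem 2, all cells are eventually started, at distinct epochs $t_1<\dots<t_J\le N$. Call an epoch *full* if all $q$ instances of some block are mistakes.

**There is a full epoch strictly between $t_i$ and $t_{i+1}$.** Suppose not. Renumber the epochs so that $t_i=1$ and $t_{i+1}=T+1$, and restrict attention to the cell started in epoch 1. Let $z$ be the $\mathbb R^4$ part of its weights and $a$ the $e_1$ coordinate. Let $d_n$ be the $\mathbb R^4$ part of $\Delta_n$. Then $d_1=\sigma g$, and we use the notation of Lemma 2.

We first bound $a$. Let $X_n$ be the amount added to $a$ by turns during the local pass of epoch $n$. A turn adds $\sigma^3$ to $a$ and at most $2\sigma^4$ to $a^2+\|z\|^2$. Therefore

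$$(a_{n-1}+X_n)^2\le a_{n-1}^2+\|z_{n-1}\|^2+2\sigma X_n .$$

Only holds and tolls lower $a$, so $a_{n-1}\ge-3G\sigma n$. Also $\|z_{n-1}\|\le GA_{n-1}$. Solving the quadratic inequality gives $X_n\le C(\sigma n+A_{n-1})$. By A3, throughout the blocks of epoch $n$,

$$a\le C\Bigl(\sigma n+\sum_{j\le n}X_j\Bigr)\le CB_n .$$

Now let $2\le n\le T$. This epoch is not full and the instances of a block are identical, so every block ends with a correct prediction. At the end of block $l$, both turns of index $l$ have non-negative slack. This means that

$$|v_l\cdot z|\le\sigma a\le C\sigma B_n.$$

The block moves $z$ only along $v_l$, so it acts as $I-v_lv_l^\top$ up to an error of at most $C\sigma B_n$. After all the blocks, $z$ is within $C\sigma B_n$ of $Pz_{n-1}$.

The only other possible contribution to $d_n$ is $\sigma g$, from a repeated use of the seed. The $e_2$ coordinate is at least $c_0$, so the seed can have non-positive slack only if

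$$c_0\le\sigma(\|z\|+3G\sigma n)\le C\sigma B_n .$$

In that case $\|\sigma g\|\le C\sigma^2B_n$. In all cases, then,

$$\|d_n-(P-I)z_{n-1}\|\le C\sigma B_n,$$

where $C$ does not depend on $\sigma$ or $\tau$. Fix $\sigma$ with $C\sigma\le\epsilon_0$. Lemma 2 gives $A_T\ge b\sigma r^{-T}$.

Consider the slack of this cell's hold when the scheduler is reached in epoch $T+1$. The turns and seeds of epoch $n$ have total $e_1$ component at least $\sigma\|d_n\|$, and they lower this slack. Each earlier hold raises it by at most $5G\tau^2$, and tolls do not affect it. The slack is therefore at most

$$5G\tau^2T-\tau c_0\sigma A_T\le\tau\bigl(5G\tau T-c_0b\sigma^2r^{-T}\bigr).$$

Fix $\tau$ so small that this is negative for all $T\ge1$. The scheduler then cannot select the seed of an idle cell, whose slack is zero. This contradicts $t_{i+1}=T+1$.

**Counting.** Return to the original numbering. There are at least $J-1$ full epochs, so $K\ge(J-1)q\ge m\rho/C$ for large $m$ and $\rho$.

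If $N$ is infinite we are done. Otherwise every toll has non-negative slack under $w_N$. Add these $J$ slacks and expand by A3. Each turn update contributes at most $-2c_0\tau\sigma^3$. Seeds contribute negatively, and holds contribute zero. A toll update in epoch $n$ contributes at most $21G\tau^2\mu_{1,n}$. Consequently

$$\sum_{n\le N}\mu_{1,n}\ge\frac{2c_0\sigma^3}{21G\tau}(J-1)q\ge m\rho/C .$$

The left side is at most $N$, and it equals $N/S$ for uniform mixing. □

### 4.3 Analysis

Theorems 2–4 determine the worst-case number of epochs over $\mathcal D(S,m,\rho)$ for large $m$ and $\rho$. The constants are absolute in the first row and depend on the rule in the second.

| | Error mixing | Uniform mixing |
|---|---|---|
| $\Lambda\le1$ | $\Theta(\rho/G)$ | $\Theta(S\rho/G)$ |
| $\Lambda>1$ | $\Theta(m\rho)$ | $\Theta(Sm\rho)$ |

We have $G\le\Lambda$, with equality only when there is no momentum. So plain averaging is the unique rule of largest gain in the first row, and no fixed rule improves on its order of convergence.

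The familiar modifications are easy to classify. Adding the updates of $S\ge2$ shards is uniform mixing with $c_0=\Lambda=S$. Heavy-ball momentum with step $\alpha$ and decay $\beta$ has $c_j=\alpha\beta^j$. Nesterov momentum has $c_0=\alpha(1+\beta)$ and $c_j=\alpha\beta^{j+1}$ for $j\ge1$. These give

$$\Lambda_{\text{heavy}}=\frac{\alpha(1+\beta)}{(1-\beta)^2},\qquad\Lambda_{\text{Nesterov}}=\frac{\alpha(1-\beta+2\beta^2)}{(1-\beta)^2}.$$

With $\alpha=1$, any positive momentum falls in the second row. Heavy-ball momentum with $\beta=0.9$ stays in the first row only if its gain is at most $1/19$.

## 5 The Critical Step Size

Theorem 4 fixes the rule and then takes the margin small. For a given margin, a step slightly larger than 1 may still be safe. We now find how much larger. Define

$$\kappa=\min_{0<\theta\le\pi}\frac{2\theta}{1-\cos\theta}\approx2.7601 .$$

The minimum is attained at $\theta\approx2.331$, and $\kappa/\pi\approx0.8786$ is the constant of Goemans and Williamson (1995). It appears here because turning through an angle $\theta$ costs mistakes in proportion to $\theta$, while the server adds squared norm in proportion to $1-\cos\theta$.

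**Theorem 5.** *Fix $\lambda>0$. Let $c_0=1+\lambda\gamma/R$ and $c_j=0$ for $j\ge1$. The following hold for data of radius $R$ and margin $\gamma$, whenever $\gamma/R$ is sufficiently small in terms of $\lambda$.*

*(a) If $\lambda<\kappa$, then $K\le C_\lambda R^2/\gamma^2$ for all shards and all mixing coefficients, where $C_\lambda$ depends only on $\lambda$.*

*(b) If $\lambda>\kappa$, then $K$ can be made arbitrarily large by a choice of binary data, number of shards and mixing coefficients.*

*(c) If $\lambda>\pi$, then for every $S$ there is binary data that makes $K$ and $N$ arbitrarily large under all mixing coefficients.*

Scale so that $R=1$, and write $G=1+\epsilon$ with $\epsilon=\lambda\gamma$. In this section we decompose weights as $w=au+z$ with $z\perp u$, and put $r=\|z\|$. By A1, $a$ is non-negative and non-decreasing.

### 5.1 Below the Threshold

**Lemma 3.** *Suppose one shard starts from $au+z$ with $a\ge0$, makes $k$ mistakes, and ends at $(a+X)u+z'$. Let $Y=r^2+k-\|z'\|^2$. Then*

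$$Y\ge2aX+X^2\qquad\text{and}\qquad\|z'-z\|^2\le\frac4\kappa rk+2Y+3k .$$

*Proof.* Assume $k\ge1$ and let $r'=\|z'\|$. Let $a^{(t)}u+z^{(t)}$ be the weights after $t$ mistakes, and put $Y_t=r^2+t-\|z^{(t)}\|^2$. A mistake raises the squared norm of the weights by at most 1, so

$$Y_{t+1}-Y_t\ge(a^{(t+1)})^2-(a^{(t)})^2\ge0 .$$

Summing proves the first claim. It also shows that $0\le Y_t\le Y$. Hence $r^2-\|z^{(t)}\|^2\le Y$ and $r'^2-\|z^{(t)}\|^2\le k$.

Let $s$ be the least norm on the polygonal path through the points $z^{(t)}$. Its segments have length at most 1, so $s^2\ge\min_t\|z^{(t)}\|^2-1/4$. Let $\theta\in[0,\pi]$ be the angle between $z$ and $z'$, chosen arbitrarily if either is zero. The path has length at most $k$ and avoids the open ball of radius $s$, so $s\theta\le k$.

The law of cosines, together with $0\le2(rr'-s^2)\le r^2+r'^2-2s^2$, gives

$$\|z'-z\|^2\le2s^2(1-\cos\theta)+2(r^2-s^2)+2(r'^2-s^2).$$

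The first term is at most $4s^2\theta/\kappa\le4rk/\kappa$. The other two total at most $2Y+2k+1$. □

*Proof of Theorem 5(a).* Fix $\beta$ with $\lambda/\kappa<\beta<1$. Put $\nu=(1-2\epsilon)/G$ and $B=2/\gamma$. Take $\gamma$ so small that $\nu\ge1/2$ and $\lambda/\kappa\le\beta\sqrt\nu$. For one shard, Lemma 3 and $k\le X/\gamma$ give

$$\begin{aligned}\|z+G(z'-z)\|^2&=r^2+G(k-Y)+G\epsilon\|z'-z\|^2\\&\le r^2+GX\bigl[B+4(\lambda/\kappa)r-(1-2\epsilon)(2a+X)\bigr].\end{aligned}$$

The left side is convex in $z'$ and the last expression is concave in $X$, so the inequality between them survives mixing. Let $Q_n=r_n^2+\nu a_n^2$. Since $a_n-a_{n-1}$ is $G$ times the mixed value of $X$,

$$Q_n\le Q_{n-1}+(a_n-a_{n-1})\bigl(B+4\beta\sqrt\nu\,r_{n-1}\bigr).\tag{A4}$$

Using $\beta\sqrt\nu\,r_{n-1}\le\sqrt{Q_{n-1}}$, induction gives the rough bound $\sqrt{Q_n}\le B+3a_n$.

Let $a_*=2B/(1-\beta)$. If $a_n$ ever reaches $a_*$, let $p$ be the first such epoch. The rough bound and A4 give

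$$a_p^2/2\le Q_p\le16a_*^2+17a_*a_p,$$

so $a_p\le35a_*$. The rough bound also gives $Q_p\le16a_p^2$.

For $n>p$ we have $B\le(1-\beta)Q_{n-1}/a_{n-1}$. Moreover, $2\sqrt\nu\,r_{n-1}\le Q_{n-1}/a_{n-1}$ by the arithmetic-geometric mean inequality. Thus A4 and Bernoulli's inequality give

$$Q_n\le Q_{n-1}\Bigl(1+(1+\beta)\frac{a_n-a_{n-1}}{a_{n-1}}\Bigr)\le Q_{n-1}\Bigl(\frac{a_n}{a_{n-1}}\Bigr)^{1+\beta}.$$

It follows that $a_n^2/2\le16a_p^2(a_n/a_p)^{1+\beta}$. So in every case $a_n\le35\cdot32^{1/(1-\beta)}a_*$ for all $n$. Since $\gamma K\le\sup_na_n$ by A1, the claim follows. □

### 5.2 Above the Threshold

*Proof of Theorem 5(b) and (c).* Fix $\theta\in[\pi/2,\pi]$ with $\lambda>2\theta/(1-\cos\theta)$. We use the minimizing angle for (b) and $\theta=\pi/2$ for (c). For arbitrary $T$, we build blocks $1,\dots,T$ of binary instances and vectors $w_1,\dots,w_T$. Running block $n$ from $w_{n-1}$ and applying the server step will give $w_n$. We maintain

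$$r_n^2-a_n^2\ge\frac1{2\gamma},\qquad a_n\ge\sqrt\gamma\,r_n.\tag{IH}$$

All asymptotic notation below refers to $\gamma\to0$ and is uniform in $n$.

Block 1 consists of $k_1=\lceil1/\gamma\rceil$ orthonormal vectors, each having inner product $\gamma$ with $u$. They exist because $k_1\gamma^2\le1$. Ties in this block are mistakes, so all of them are added to $w_0=0$. Then $a_1=G\gamma k_1$ and $\|w_1\|^2=G^2k_1$, which gives IH for small $\gamma$.

For $n\ge2$, write $w=w_{n-1}=au+z$. Take a unit vector $e_n$ orthogonal to $u$ and to all vectors used so far. Let $k=\lceil(1+\gamma)\theta r\rceil$, and for $0\le t\le k$ define

$$s_t=\sqrt{\|w\|^2-(a+\gamma t)^2},\qquad w^{(t)}=(a+\gamma t)u+s_t\Bigl(\cos\frac{\theta t}k\,\frac zr+\sin\frac{\theta t}k\,e_n\Bigr).$$

By IH we have $k=(1+o(1))\theta r$, $s_t=(1-O(\gamma))r$ and $0\le s_t-s_{t+1}\le2\gamma$. Block $n$ consists of the vectors $x_t=w^{(t+1)}-w^{(t)}$ in order, with ties resolved correctly. They satisfy

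$$u\cdot x_t=\gamma,\qquad\|x_t\|^2\le5\gamma^2+(1+\gamma)^{-2}\le1 .$$

All the $w^{(t)}$ have the same norm, so $w^{(t)}\cdot x_t=-\|x_t\|^2/2<0$. Starting from $w$, the perceptron therefore errs on the whole block and ends at $w^{(k)}$. Set $w_n=w+G(w^{(k)}-w)$. Using $a\le r$,

$$\begin{aligned}\|w_n\|^2-\|w\|^2&=G\epsilon\|w^{(k)}-w\|^2\ge(2-o(1))\lambda\gamma(1-\cos\theta)r^2,\\2a_n^2-2a^2&=2G\gamma k(2a+G\gamma k)\le(4+o(1))\gamma\theta r^2 .\end{aligned}$$

By the choice of $\theta$, the quantity $r^2-a^2=\|w\|^2-2a^2$ increases, and hence so does $r$. Also $r_n\le(1+2\epsilon)r$ and $a_n\ge a+\gamma r\ge(\sqrt\gamma+\gamma)r$. This restores IH for small $\gamma$.

For (b), take $S=T$, place block $n$ on shard $n$, and set $\mu_{n,n}=1$. The algorithm produces $w_1,\dots,w_T$, and $K\ge T$.

For (c), let every shard contain all the blocks, in the order $T,T-1,\dots,1$. The mixing coefficients then have no effect. We claim that in epoch $n\le T$ the mistakes are exactly the instances of block $n$. This holds for $n=1$, since blocks $T,\dots,2$ see zero weights and resolve their ties correctly.

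Let $n\ge2$, and consider a vector in a block $j>n$. Since $\theta=\pi/2$, it has the form

$$x=\gamma u+\alpha\,z_{j-1}/r_{j-1}+\alpha'e_j,\qquad-1\le\alpha\le0.$$

For $i\ge2$, the vector $z_i$ equals $-\epsilon z_{i-1}$ plus a multiple of $e_i$. Hence

$$\frac{z_{j-1}\cdot z_{n-1}}{r_{j-1}}=(-\epsilon)^{j-n}\frac{r_{n-1}^2}{r_{j-1}}\le\epsilon^2r_{n-1}.$$

By IH, $w_{n-1}\cdot x\ge(\gamma^{3/2}-\lambda^2\gamma^2)r_{n-1}>0$. The weights therefore reach block $n$ unchanged.

That block ends at $w^{(k)}$, which lies in the span of $u$ and $e_n$. Every vector in the remaining blocks is orthogonal to $e_n$, so its slack is $\gamma(a+\gamma k)>0$. This proves the claim, and so $K,N\ge T$. □

## 6 Conclusions

Among fixed server rules with non-negative coefficients, plain averaging has the largest gain that keeps the mistake bound independent of the data size at every margin. Its known epoch bounds are tight. Every rule with $\Lambda>1$ still converges under uniform or error mixing, but in the worst case it pays a further factor of the shard size.

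Our lower bounds choose the shards and their order, and Theorems 4 and 5 do not settle the effect of random reshuffling. Signed, time-varying and adaptive server rules are also outside the analysis. Finally, $\kappa$ is the exact constant for a guarantee that, like Theorem 1, covers all mixing coefficients. For uniform mixing alone, we have only placed the constant between $\kappa$ and $\pi$.
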